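# When Does Kernel Score Matching Need Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching is justified for densities with full support, and the usual remedy in other cases is to add noise to the data. We determine what the kernel estimator, exact or with Random Fourier Features, converges to when the support is not full. We work with a Matérn kernel of high smoothness and sufficiently small fixed bandwidth, and with smooth positive densities on smooth connected supports. The ridge parameter $\lambda$ tends to zero slowly relative to the numbers of samples and features.

If the support is an unknown bounded domain, no noise is needed: ordinary score matching is consistent in total variation, although the density jumps at the boundary. If the support is an unknown closed submanifold, the ratio of the noise variance $\sigma^2$ to $\lambda$ decides the outcome. For $0\le\sigma\le\lambda^{1/3}$ the estimate concentrates on the manifold, and we give its limiting density there. It is consistent for all densities if $\sigma^2/\lambda\to\infty$, and otherwise only for a nowhere dense set of them. Finally, on a manifold, tuning $(\lambda,\sigma)$ by the ordinary score matching loss on a validation set forces $\sigma^2/\lambda\to0$, which is the inconsistent regime.

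## 1. Introduction

Score matching [1] fits a density without computing its normalizing constant. For the kernel exponential family the fit reduces to a linear system [2], which can be made small by Nyström approximation [3] or by Random Fourier Features (RFF) [4]. The method rests on an integration by parts. This step fails when the density jumps at the boundary of its support, and it has no meaning when the data lie on a manifold.

Tsimboy, Kapushev, Burnaev and Oseledets [5] address both cases with denoising score matching [6]. They convolve the RFF loss with noise analytically, and select the noise level and the ridge parameter by the ordinary score matching loss on held-out data. They leave the convergence of the method open. In particular, it is not known whether the noise is necessary, how much of it is enough, or whether validation finds that amount.

For bounded domains, the unweighted loss is not a proper scoring rule [7]. Existing methods therefore insert a weight that vanishes on a known boundary [8, 9], or use points sampled from the boundary [10].

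For manifolds, Song and Ermon [11] observed the difficulty empirically. The survey [12] notes that score matching under a mismatch of dimensions lacks the theory available for maximum likelihood. Optimal rates are known for diffusion models [13] and for transport maps trained at one noise level [14]. The work closest to ours is by Li, Shen, Hsieh and He [15]. They show that geometry enters the noisy score at order $\sigma^{-2}$ and density at order one. Hence a hypothetical score error of order one can produce any density on the manifold. We use the same separation of scales and compute the error that an actual estimator makes, including at $\sigma=0$.

**Contribution.** We study the estimator of [5] with a smooth Matérn kernel of small fixed bandwidth. Supports are smooth and connected, densities on them are smooth and positive, and the ridge parameter decreases slowly. The estimator is given only a ball containing the support.

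1. On a bounded domain, the noiseless and unweighted estimator is consistent in total variation (Theorem 1).
2. On a closed submanifold, with $\sigma\le\lambda^{1/3}$, we find the limit for every value of $\lim\sigma^2/\lambda$ (Theorem 2). Its support is correct even without noise. Its density can be almost singular with respect to the true one (Corollary 1).
3. In the same range, consistency for all densities holds exactly when $\sigma^2/\lambda\to\infty$ (Theorem 3).
4. On a manifold, validation of $(\lambda,\sigma)$ as in [5] selects $\sigma^2/\lambda\to0$ (Theorem 4).

Section 2 defines the estimator, Section 3 states and discusses the theorems, and Section 4 concludes. All proofs are in Appendix A.

## 2. Background

### 2.1. Score matching

Let $x_1,\dots,x_n$ be independent samples from a law $\mu$ whose support is a compact subset of an open ball $Q\subset\mathbb R^D$. Write $S_\sigma g(x)=\mathbb E\,g(x+\sigma Z)$, where $Z$ is standard Gaussian. The denoising loss of a log-density $f$ is
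$$
L_\sigma(f)=\frac1n\sum_{a=1}^n S_\sigma\Big[\Delta f+\tfrac12|\nabla f|^2\Big](x_a).
$$
Ordinary score matching is the case $\sigma=0$.

### 2.2. Kernel exponential family

Fix an integer $s\ge 2D+6$, and let $\rho$ be the probability density on $\mathbb R^D$ proportional to $(1+|w|^2)^{-s}$. The Matérn kernel of bandwidth $h$ is
$$
k(x,y)=K\Big(\frac{x-y}{h}\Big),\qquad K(x)=\int e^{iw\cdot x}\rho(w)\,dw .
$$
Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^D)$, with norm
$$
\|g\|_{\mathcal H}^2=c_h\int g\,(1-h^2\Delta)^sg,\qquad c_h>0 .
$$
The exact estimator $\hat f_\infty$ minimizes $L_\sigma(f)+\frac\lambda2\|f\|_{\mathcal H}^2$ over $\mathcal H$.

### 2.3. Random Fourier Features

Let $\phi_j(x)=\sqrt2\cos(w_j\cdot x/h+\tau_j)$, with independent $w_j\sim\rho$ and $\tau_j\sim U[0,2\pi]$. The estimator $\hat f_m$ minimizes $L_\sigma(f)+\frac\lambda2|\theta|^2$ over $f=m^{-1/2}\sum_{j\le m}\theta_j\phi_j$. Its closed form is derived in [5].

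We take the base density uniform on $Q$, so that, as in [5], it does not enter the fit. For $m\le\infty$ the density estimate is
$$
\hat p\;\propto\;\exp(\hat f_m)\,\mathbf 1_Q .
$$

The bandwidth stays fixed as $n\to\infty$. Throughout, $\lambda_n$ and $m=m_n$ are deterministic and satisfy
$$
\lambda_n\to0,\qquad n\lambda_n^2\to\infty,\qquad m\lambda_n^6\to\infty. \tag{1}
$$
We call a sequence of parameters $(\lambda,\sigma)$ *admissible* if $\lambda_n\le\lambda\to0$ and $0\le\sigma\le\lambda^{1/3}$. The parameters may depend on the data. In that case the inequalities need only hold with probability tending to one. All limits of random quantities are in probability.

## 3. Kernel Score Matching without Full Support

### 3.1. Bounded domains

**Theorem 1.** *Let $\Omega$ be a bounded connected open set with $C^\infty$ boundary. Let $\mu$ have density $p_0\mathbf 1_\Omega$, where $p_0\in C^\infty(\overline\Omega)$ is strictly positive. There is $h_0(\Omega,p_0,s)>0$ with the following property. If $h\le h_0$, $\sigma=0$, $\lambda=\lambda_n$ and $n\lambda_n^4\to\infty$, then*
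$$
\|\hat p-p_0\mathbf 1_\Omega\|_{L^1}\to0 .
$$

The boundary term in the integration by parts does not vanish here. The estimator cancels it with a bounded layer of width $\lambda^{1/(2s-2)}$ just inside $\partial\Omega$. The kernel continues this layer outward, and the continuation drives the log-density to $-\infty$ outside $\overline\Omega$. The proof is in A.8.

### 3.2. The limit on a manifold

Let $M\subset Q$ be a compact connected $C^\infty$ submanifold without boundary. Its dimension is $d\ge1$ and its codimension is $r=D-d\ge1$. Let $\mathcal P(M)$ be the set of strictly positive $C^\infty$ probability densities on $M$, with the $C^\infty$ topology. From now on $\mu=p_0\,d\mathrm{vol}$ with $p_0\in\mathcal P(M)$.

We write $\pi$ for the nearest-point projection onto $M$. The symbols $\nabla_\perp$ and $\nabla_\perp^2$ denote the gradient and the Hessian restricted to the normal space.

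For $0\le t<\infty$, let $G_t$ minimize
$$
\frac12\|G\|_{\mathcal H}^2+\frac t2\int\|\nabla^2G\|_F^2\,d\mu-\int\Delta G\,d\mu
\qquad\text{subject to }\nabla G=0\text{ on }M. \tag{2}
$$
Put $A_t=\nabla_\perp^2G_t$. Define $\psi_t$ on $M$, up to a constant, by
$$
\int\nabla_M\psi_t\cdot\nabla_M\varphi\,d\mu=\langle G_t,\tilde\varphi\rangle_{\mathcal H}
\qquad\text{for all }\varphi\in C^\infty(M). \tag{3}
$$
Here $\tilde\varphi\in C_c^\infty(\mathbb R^D)$ is any function equal to $\varphi\circ\pi$ near $M$. We show in A.3 that $A_t$ and $\psi_t$ are well defined and smooth. When $A_t$ is positive definite, define probability densities on $M$ by
$$
\bar p_t\;\propto\;p_0\,\frac{\exp\big(\psi_t+\frac t2\operatorname{tr}A_t\big)}{\sqrt{\det A_t}},
\qquad \bar p_\infty=p_0. \tag{4}
$$

**Theorem 2.** *There is $h_0(M,p_0,s)>0$ such that, for $h\le h_0$, the matrix $A_t$ is positive definite everywhere on $M$ for every $t<\infty$, and the following holds. Let $(\lambda,\sigma)$ be admissible with $\sigma^2/\lambda\to t\in[0,\infty]$, and let $Y\sim\hat p$. Then*
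$$
\operatorname{dist}(Y,M)=O_P\big(\sqrt{\lambda+\sigma^2}\big),
$$
*and the law of $\pi(Y)$ under $\hat p$ converges to $\bar p_t$ in total variation.*

Thus noiseless score matching finds the manifold. Its error lies in the density, and for narrow kernels this error is severe.

**Corollary 1.** *Let $\Psi$ solve*
$$
-\operatorname{div}_M(p_0\nabla_M\Psi)=p_0-\frac1{\operatorname{vol}M}.
$$
*As $h\to0$, the noiseless limit satisfies, uniformly on $M$,*
$$
\bar p_0\;\propto\;\exp\Big(\frac{r}{2s-r-2}\cdot\frac{\Psi+O(h)}{h^2}\Big).
$$
*It therefore concentrates on the maximizers of $\Psi$. If the set $\{p_0=1/\operatorname{vol}M\}$ has zero volume, the total variation distance between $\bar p_0$ and $p_0$ tends to $1$.*

### 3.3. How much noise is needed

We call the estimator *consistent at $p_0$* if $\hat p\to\mu$ weakly.

**Theorem 3.** *There is $h_0(M,s)>0$ such that the following holds for every $h\le h_0$ and every deterministic admissible sequence $(\lambda,\sigma)$.*

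*(a) If $\sigma^2/\lambda\to\infty$, the estimator is consistent at every $p_0\in\mathcal P(M)$.*

*(b) Otherwise, the densities at which it is consistent form a nowhere dense subset of $\mathcal P(M)$.*

### 3.4. Tuning the noise by validation

Take an independent sample $x'_1,\dots,x'_{n'}$ from $\mu$, with $n'\to\infty$. As in [5], the estimate fitted with parameters $(\lambda,\sigma)$ is scored by
$$
\hat J(\lambda,\sigma)=\frac1{n'}\sum_{a=1}^{n'}\Big[\Delta\hat f_m+\tfrac12|\nabla\hat f_m|^2\Big](x'_a).
$$

**Theorem 4.** *Let $h$ be as in Theorem 3, and let $(\hat\lambda,\hat\sigma)$ minimize $\hat J$ over $[\lambda_n,1]\times[0,1]$. For every $p_0\in\mathcal P(M)$,*
$$
\hat\lambda/\lambda_n\to1,\qquad \hat\sigma^2/\hat\lambda\to0 .
$$
*The validated estimator is consistent only on a nowhere dense subset of $\mathcal P(M)$. If $h$ is also as in Theorem 2, it converges weakly to $\bar p_0\,d\mathrm{vol}$.*

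### 3.5. Discussion

On a manifold, the fitted log-density has a crest of height about $1/(\lambda+\sigma^2)$. The ridge penalty acts on this crest with a force of order $\lambda/(\lambda+\sigma^2)$. The information about $p_0$ is of order one, so the force competes with it unless $\sigma^2\gg\lambda$. In (4), the potential $\psi_t$ records this force, and the factors containing $A_t$ record the uneven width of the crest. On a domain the height is only of order $\lambda^{-1/2}$, and the force vanishes in the limit.

To leading order, the validation loss rewards only the sharpness of the crest, which noise reduces. This explains Theorem 4. A simple repair is to tie the parameters together by $\sigma=\lambda^{1/3}$, so that Theorem 3(a) applies.

The proofs use the polynomial decay of $\rho$. They do not cover the Gaussian kernel used in the experiments of [5], or validation over the bandwidth. We make no consistency claim for $\sigma>\lambda^{1/3}$, and we have not optimized the requirements on $s$ and $m$.

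## 4. Conclusion

For smooth, narrow Matérn kernels, the two standard failures of full support behave differently. A boundary does not prevent ordinary kernel score matching from being consistent. A drop in dimension leaves the support recoverable, but distorts the density according to (4). In the range $\sigma\le\lambda^{1/3}$, noise removes this distortion for all densities exactly when its variance dominates the ridge parameter. The ordinary validation loss selects the opposite regime.

## Appendix A. Technical Results

We write $p=p_0$ and $\ell=\lfloor 3D/2\rfloor$, so that $\mathcal H\subset C_b^{\ell+5}(\mathbb R^D)$. Constants may depend on $h$, except in statements about $h\to0$.

Let $\mu_n$ be the empirical measure, and put
$$
\Delta_n=\sup\big\{|(\mu_n-\mu)\varphi|:\ \|\varphi\|_{C^\ell(\overline Q)}\le1\big\}.
$$
Since $\ell>D/2$, the space $H^\ell(Q)$ has a bounded reproducing kernel. Hence $\Delta_n=O_P(n^{-1/2})$, which is $o_P(\lambda_n)$ by (1).

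### A.1. Reduction to the exact kernel

**Lemma 1.** *Uniformly over $\lambda\in[\lambda_n,1]$ and $\sigma\in[0,1]$,*
$$
\|\hat f_\infty\|_{\mathcal H}\le C\min\{\lambda^{-1},\,\sigma^{-1}\lambda^{-1/2}\},
\qquad \|\hat f_m-\hat f_\infty\|_{C^2(\overline Q)}=o_P(1).
$$

*Proof.* We have $L_\sigma(f)\ge-C\|f\|_{\mathcal H}$. Gaussian integration by parts and completion of the square also give $L_\sigma(f)\ge-D/(2\sigma^2)$. Comparing the objective at $\hat f_\infty$ with its value at $0$ proves the first claim.

Let $\mathcal W$ be the Sobolev space of order $j=\lfloor D/2\rfloor+3$ with weight $(1+|x|^2)^{-D}$. For $|\alpha|\le2$ we have $|\partial^\alpha f(x)|\le C(1+|x|)^D\|f\|_{\mathcal W}$. Thus
$$
L_\sigma(f)=\tfrac12\langle f,\mathcal Cf\rangle_{\mathcal W}+\langle\xi,f\rangle_{\mathcal W},
$$
where $\mathcal C\succeq0$ and $\xi$ are bounded uniformly in the data and in $\sigma$.

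On $\mathcal W$, let $\Sigma_m=m^{-1}\sum_i\phi_i\otimes\phi_i$. Its mean is $\Sigma=\iota\iota^*$, where $\iota:\mathcal H\to\mathcal W$ is the inclusion. Since $4j<2s-D$, we have $\mathbb E\|\phi_1\|_{\mathcal W}^4<\infty$. Therefore $\|\Sigma_m-\Sigma\|=O_P(m^{-1/2})$.

The optimality conditions are $\lambda\hat f_m=-\Sigma_m(\mathcal C\hat f_m+\xi)$ and $\lambda\hat f_\infty=-\Sigma(\mathcal C\hat f_\infty+\xi)$. Subtracting them gives
$$
(\lambda+\Sigma_m\mathcal C)(\hat f_m-\hat f_\infty)=(\Sigma-\Sigma_m)(\mathcal C\hat f_\infty+\xi).
$$
The inverse of $\lambda+\Sigma_m\mathcal C$ is
$$
\lambda^{-1}\big[I-\Sigma_m^{1/2}(\lambda+\Sigma_m^{1/2}\mathcal C\Sigma_m^{1/2})^{-1}\Sigma_m^{1/2}\mathcal C\big],
$$
which has norm $O_P(\lambda^{-2})$. So $\|\hat f_m-\hat f_\infty\|_{\mathcal W}=O_P(\lambda_n^{-3}m^{-1/2})=o_P(1)$. ∎

### A.2. The Gram operator of normal derivatives

We use the semiclassical calculus of [16, Chapters 9 and 14] and [17, Appendix E]. The class $\Psi_h^a$ quantizes the symbols $S^a$, defined by $|\partial_x^\alpha\partial_\xi^\beta u|\le C_{\alpha\beta}\langle\xi\rangle^{a-|\beta|}$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We need the following standard facts.

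- The class is invariant under changes of coordinates. Principal symbols are defined modulo $hS^{a-1}$ and multiply under composition.
- Operators in $\Psi_h^a$ map $H_h^{j+a}$ to $H_h^j$ uniformly in $h$. Here $H^j_h$ is the Sobolev space with derivatives scaled by $h$.
- On a closed manifold, an operator in $\Psi_h^0$ with uniformly invertible principal symbol has an inverse in $\Psi^0_h$ for small $h$.
- On bounded subsets of $C^\infty$, an operator acts as multiplication by its principal symbol at $\xi=0$, up to $O(h)$ in $C^\infty$.

Let $Jg=(g,\,h\nabla_\perp g,\,h^2\nabla_\perp^2g)|_M$. This maps $\mathcal H$ to the $L^2$ sections $b=(b_0,b_1,b_2)$ of $\mathbb R\oplus NM\oplus\operatorname{Sym}^2NM$. Put $\mathcal K=(2\pi h)^{-d}JJ^*$.

Let $m_0=\int_{\mathbb R^r}\rho(0,\zeta)\,d\zeta$. Let $\zeta$ be a random vector of the normal space with density $\rho(0,\zeta)/m_0$. Define the bundle map
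$$
\kappa b=m_0\,\mathbb E\big[(b_0-i\zeta\cdot b_1-\zeta^\top b_2\zeta)\,(1,\ i\zeta,\ -\zeta\zeta^\top)\big].
$$
It is a Gram matrix of linearly independent polynomials, so it is positive definite. Its blocks coupling $b_1$ to $b_0$ and $b_2$ vanish by symmetry.

**Lemma 2.** *Let $\Lambda=\operatorname{diag}\big((1-h^2\Delta_M)^{(r/2-s+j)/2}\big)_{j=0,1,2}$, with connection Laplacians on the bundles. Then*
$$
\mathcal K\in\Lambda(\kappa+h\Psi_h^{-1})\Lambda .
$$
*Consequently, for $h\le h_1(M,s)$, the inverse $N=\mathcal K^{-1}$ exists, lies in $\Lambda^{-1}(\kappa^{-1}+h\Psi_h^{-1})\Lambda^{-1}$, and satisfies $N\succeq c>0$ uniformly in $h$. Also, for $|\alpha|\le3$, the map $b\mapsto\partial^\alpha(J^*b)|_M$ is continuous on $C^\infty$.*

*Proof.* The integral operator with kernel $k$ is $(2\pi h)^D\rho(-ih\nabla)$, and $\rho\in S^{-2s}$. Choose tubular coordinates $(x,z)$ from a local orthonormal normal frame. By coordinate invariance, the kernel is
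$$
\iint e^{i[(x-x')\cdot\xi+(z-z')\cdot\zeta]/h}\,\tilde\rho(x,z,\xi,\zeta;h)\,d\xi\,d\zeta,
\qquad\tilde\rho\in S^{-2s},
$$
up to the volume factor and a smooth $O(h^\infty)$ term. At $z=0$ the tangent and normal directions are orthogonal. So there $\tilde\rho=\rho(\xi,\zeta)$ modulo $hS^{-2s-1}$, with $|\xi|$ measured in the metric of $M$.

Apply the scaled derivatives in $z$ and $z'$, set $z=z'=0$, and integrate in $\zeta$. This integration maps $S^a$ to $S^{a+r}$ whenever $a<-r$. The substitution $\zeta\mapsto\langle\xi\rangle\zeta$ shows that block $(i,j)$ of $\mathcal K$ has principal symbol $\langle\xi\rangle^{r-2s+i+j}\kappa_{ij}$. This is the stated factorization, and the claims about $N$ follow from it.

The same computation with up to three derivatives on the left shows that $b\mapsto\partial^\alpha(J^*b)|_M$ is pseudodifferential. ∎

### A.3. The leading term

For $\epsilon\in[0,1]$, consider the following system for a section $b$, a constant $\gamma$ and a matrix field $A$:
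$$
\mathcal Kb=(\gamma,0,A),\qquad \int_Mb_0=0,\qquad \epsilon b_2+(1-\epsilon)pA=pI. \tag{5}
$$
Put
$$
v=\mathbb E|\zeta|^2=\frac r{2s-r-2},\qquad c_1=\frac{m_0}r\operatorname{Var}|\zeta|^2,\qquad c_2=\frac{m_0v^2}r .
$$
In this subsection a bar denotes the volume average over $M$.

**Lemma 3.** *For $h\le h_1$, system (5) has a unique smooth solution, which is continuous in $\epsilon$ with values in $C^\infty$. For fixed $\epsilon>0$ it is continuous in $p$ and real-analytic along segments in $\mathcal P(M)$.*

*As $h\to0$, uniformly in $\epsilon$ and in $C^\infty$,*
$$
b=\big(v(\beta-\bar\beta),\,0,\,\beta I\big)+O(h),\quad
A=(c_1\beta+c_2\bar\beta)I+O(h),\quad
\gamma=-m_0v\bar\beta+O(h), \tag{6}
$$
*where*
$$
\beta=\frac{w}{1+(1-\epsilon)c_2\bar w},\qquad w=\frac p{\epsilon+(1-\epsilon)c_1p}.
$$

*Proof.* Given $A$, put $y=(\gamma,0,A)$ and $b=Ny$. The condition $\int b_0=0$ says that $\gamma$ minimizes $\langle y,Ny\rangle$. With this $\gamma$, write $b_2=PA$.

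The operator $P$ equals $N_{22}$ minus a rank-one operator whose kernel is smooth uniformly in $h$. It is self-adjoint and elliptic of order $q=2s-r-4$. Also $P\succeq c$, because $\langle A,PA\rangle=\min_\gamma\langle y,Ny\rangle$. System (5) becomes
$$
TA=pI,\qquad T=\epsilon P+(1-\epsilon)p. \tag{7}
$$

Let $\tilde P=p^{-1/2}Pp^{-1/2}$, so that $T=\sqrt p\,(\epsilon\tilde P+1-\epsilon)\sqrt p$. The operator $(\epsilon\tilde P+1-\epsilon)^{-1}$ is uniformly bounded on $L^2$ and commutes with $\tilde P$. By ellipticity, $\|\tilde P^j\cdot\|_{L^2}$ is uniformly equivalent to the $H_h^{jq}$ norm. Hence $T^{-1}$ is bounded on every $H_h^{jq}$, uniformly in $\epsilon$ and $h$.

This gives existence, uniqueness and smoothness. The resolvent identity gives continuity in $\epsilon$. For $\epsilon>0$, the map $T:H^{j+q}\to H^j$ is invertible and affine in $p$, which gives the stated dependence on $p$.

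Define $T_0$ in the same way, with $\kappa^{-1}$ in place of $N$. Then $T_0\succeq c$, and $T_0$ is a positive definite multiplier minus a smooth rank-one operator. So $T_0^{-1}$ is bounded on $C^\infty$, uniformly in $\epsilon$. The difference $R=T-T_0$ is $O(h)$ on $C^\infty$, and
$$
T^{-1}=\sum_{j<L}(-T_0^{-1}R)^jT_0^{-1}+T^{-1}(-RT_0^{-1})^L .
$$
Passing from a scaled Sobolev norm to an ordinary one costs a fixed power of $h$. Taking $L$ large therefore gives $A=T_0^{-1}(pI)+O(h)$ in $C^\infty$.

It remains to solve (5) with $\kappa$ in place of $\mathcal K$. We have
$$
\kappa(b_0,0,\beta I)=m_0\Big(b_0-v\beta,\ 0,\ \tfrac1r\big(\beta\,\mathbb E|\zeta|^4-vb_0\big)I\Big),
$$
and substitution verifies the main terms of (6). ∎

Now put $\nu=h^4(2\pi h)^{-d}$ and $G=\nu h^{-2}J^*b$. On $M$ we have $G=h^2\gamma$, $\nabla G=0$ and $\nabla_\perp^2G=A$. For every $g\in\mathcal H$,
$$
\langle G,g\rangle_{\mathcal H}=\nu\int_M\big(h^{-2}b_0\,g+h^{-1}b_1\cdot\nabla_\perp g+b_2:\nabla_\perp^2g\big). \tag{8}
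$$
Let $\psi$ be the mean-zero solution of
$$
-\operatorname{div}_M(p\nabla_M\psi)=\epsilon h^{-2}b_0. \tag{9}
$$

If $\nabla g=0$ on $M$, then $g$ is constant on $M$ and its Hessian there has only a normal block. Take $\epsilon=\nu/(\nu+t)$. Then (5) and (8) show that $G/(\nu+t)$ satisfies the optimality condition of (2). Therefore
$$
G_t=\frac G{\nu+t},\qquad tA_t=(1-\epsilon)A,\qquad\psi_t=\psi. \tag{10}
$$
At $\epsilon=0$ we have $A=I$ and $\psi=0$, and $G$ does not depend on $p$.

**Lemma 4.** *For $h\le h_0(M,p,s)$, all $\epsilon\in[0,1]$ and all $y\in\mathbb R^D$,*
$$
G(y)-h^2\gamma\ge c\min\{\operatorname{dist}(y,M)^2,\,h^2\}. \tag{11}
$$

*Proof.* The function $\beta$ is bounded above and away from zero, uniformly in $\epsilon$. Explicitly,
$$
h^{-2}G(y)=(2\pi h)^{-d}\int_M\big[b_0(x)K-b_1(x)\cdot\nabla K+b_2(x):\nabla^2K\big]\Big(\frac{y-x}h\Big)\,d\mathrm{vol}(x).
$$
The derivatives of $K$ up to order five are bounded by $Ce^{-|x|/2}$. So $|h^{-2}G|\le Ce^{-R/4}$ at distance at least $Rh$ from $M$. Since $\gamma\le-c$ by (6), this proves (11) in that region for a large fixed $R$.

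Now let $x\in M$, and let $z$ be a normal vector at $x$ with $|z|\le R$. By (6) and dominated convergence, $h^{-2}G(x+hz)$ converges uniformly to
$$
\Gamma(z)=m_0\,\mathbb E\big[(v(\beta-\bar\beta)-\beta|\zeta|^2)\cos(\zeta\cdot z)\big],\qquad\beta=\beta(x).
$$
This profile satisfies
$$
\Gamma(z)-\Gamma(0)=m_0v\bar\beta\,\mathbb E[1-\cos(\zeta\cdot z)]-m_0\beta\operatorname{Cov}\big(|\zeta|^2,\cos(\zeta\cdot z)\big).
$$

The vector $\zeta$ has a scaled Student law. Thus $\zeta=\sqrt V\,Z'$, with $Z'$ standard Gaussian and $V>0$ independent of it. By Chebyshev's association inequality,
$$
\mathbb E\big[|\zeta|^2\cos(\zeta\cdot z)\big]=\mathbb E\big[V(r-V|z|^2)e^{-V|z|^2/2}\big]\le r\,\mathbb EV\;\mathbb Ee^{-V|z|^2/2}.
$$
So the covariance is nonpositive, and $\Gamma(z)-\Gamma(0)\ge c\min\{|z|^2,1\}$. For any fixed $z_0>0$ and small $h$, this proves (11) when $z_0\le|z|\le R$.

Finally, $z\mapsto h^{-2}G(x+hz)$ has uniformly bounded third derivatives. At $z=0$ it has zero gradient and Hessian $A\succeq cI$. Taylor's formula therefore covers $|z|\le z_0$, once $z_0$ is chosen small. ∎

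### A.4. Expansion of the estimator

Given $(\lambda,\sigma)$, put $\eta=\sigma^2+\nu\lambda$ and $\epsilon=\nu\lambda/\eta$. Let $G$, $A$, $b$ and $\psi$ correspond to this $\epsilon$.

Let $\mathbf H=\Delta_Mx$ be the mean curvature vector. We prescribe on $M$
$$
u=\log p+\psi+\frac{1-\epsilon}2\operatorname{tr}A,\qquad
\nabla_\perp u=\mathbf H+\frac{1-\epsilon}2\nabla_\perp\Delta G+\frac{\epsilon b_1}{hp}. \tag{12}
$$
Extend $u$ affinely along normals and multiply by a fixed cutoff. By Lemmas 2 and 3, both $u$ and $G$ are continuous functions of $\epsilon\in[0,1]$ with values in $\mathcal H$.

**Lemma 5.** *Let $h\le h_1$. With probability tending to one, simultaneously for all $\lambda\in[\lambda_n,1]$ and $\sigma\le\lambda^{1/3}$,*
$$
\hat f_\infty=-\frac G\eta+u+e,\qquad
\|e\|_{\mathcal H}\le\frac{C\eta}\lambda,\qquad
\sup_M|\nabla e|\le C\lambda^{\frac16-\frac d{4\ell}} .
$$
*The last exponent is positive.*

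*Proof.* Let $f_*=-G/\eta+u$. Its population residual is
$$
\mathcal R(g)=\int S_\sigma[\Delta g+\nabla f_*\cdot\nabla g]\,d\mu+\lambda\langle f_*,g\rangle_{\mathcal H}.
$$
Since $\nabla G=0$ on $M$, at points of $M$ we have
$$
S_\sigma(\nabla G\cdot\nabla g)=\frac12\int_0^{\sigma^2}S_{\sqrt\tau}\,\Delta(\nabla G\cdot\nabla g)\,d\tau. \tag{13}
$$
The right side equals $\sigma^2\big(A:\nabla_\perp^2g+\tfrac12\nabla\Delta G\cdot\nabla g\big)+O(\sigma^4\|g\|_{\mathcal H})$.

On $M$ we also have $\Delta g=\Delta_Mg-\mathbf H\cdot\nabla_\perp g+\operatorname{tr}\nabla_\perp^2g$ and $\Delta G=\operatorname{tr}A$. Use (8) and $\sigma^2/\eta=1-\epsilon$, and integrate $\Delta_Mg$ by parts. This gives
$$
\begin{aligned}
\mathcal R(g)={}&\int_M\big[pI-(1-\epsilon)pA-\epsilon b_2\big]:\nabla_\perp^2g\\
&+\int_M\Big[p\Big(\nabla_\perp u-\mathbf H-\tfrac{1-\epsilon}2\nabla_\perp\Delta G\Big)-\tfrac\epsilon hb_1\Big]\cdot\nabla_\perp g\\
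&+\int_M\Big[p\,\nabla_M\Big(u-\log p-\tfrac{1-\epsilon}2\operatorname{tr}A\Big)\cdot\nabla_Mg-\tfrac\epsilon{h^2}b_0g\Big]+O(\eta\|g\|_{\mathcal H}).
\end{aligned}
$$
The three integrals vanish by (5), (9) and (12).

Replacing $\mu$ by $\mu_n$ changes $\mathcal R(g)$ by at most $C\Delta_n\|g\|_{\mathcal H}$. Indeed, the right side of (13), divided by $\eta$, has $C^\ell$ norm at most $C\|g\|_{\mathcal H}$. The same replacement changes $a(e)=\int S_\sigma|\nabla e|^2d\mu$ by at most $C\Delta_n\|e\|_{\mathcal H}^2$.

Testing the empirical optimality condition with $e=\hat f_\infty-f_*$ now gives
$$
a(e)+\lambda\|e\|_{\mathcal H}^2\le C(\eta+\Delta_n)\|e\|_{\mathcal H}+C\Delta_n\|e\|_{\mathcal H}^2 .
$$
On the event $C\Delta_n\le\lambda_n/2$, it follows that $\|e\|_{\mathcal H}\le C\eta/\lambda$ and $a(e)\le C\eta^2/\lambda$. Hence
$$
\|\nabla e\|_{L^2(\mu)}\le a(e)^{1/2}+C\sigma^2\|e\|_{\mathcal H}\le C\eta\lambda^{-1/2},
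\qquad\|\nabla e\|_{H^\ell(M)}\le C\eta\lambda^{-1}.
$$
The Gagliardo–Nirenberg inequality on $M$ yields $\sup_M|\nabla e|\le C\eta\lambda^{-1/2-d/(4\ell)}$. It remains to note that $\eta\le C\lambda^{2/3}$ and $\ell>3d/2$. ∎

### A.5. Proofs of Theorem 2 and Corollary 1

We apply Laplace's method along the manifold, as in [18]. Positivity of $A_t$ follows from (6) and (10).

The parameter $\epsilon$ tends to $\nu/(\nu+t)$. By Lemma 5, the oscillation of $e$ on $M$ tends to zero, and $\eta\|e\|_{C^2}\le C\eta^2/\lambda\to0$. Together with Lemma 1, this gives random constants $C_n$ such that
$$
\hat f_m(x+\sqrt\eta\,z)-C_n\longrightarrow u(x)-\tfrac12z^\top A(x)z. \tag{14}
$$
The convergence is uniform over $x\in M$ and bounded normal vectors $z$. The functions $u$ and $A$ are taken at the limiting $\epsilon$.

By (11), with probability tending to one,
$$
\hat f_m(y)-C_n\le C-c\operatorname{dist}(y,M)^2/\eta\qquad\text{on }Q.
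$$
So the mass outside a fixed tube around $M$ tends to zero. Inside the tube, the Jacobian of $(x,z)\mapsto x+\sqrt\eta z$, divided by $\eta^{r/2}$, is bounded and tends to one.

By dominated convergence, the law of $(x,z)$ converges in total variation to the law with density proportional to $\exp(u-\frac12z^\top Az)$. Its marginal on $M$ is proportional to $e^u/\sqrt{\det A}$. By (10) and (12), this is $\bar p_t$. ∎

For the corollary take $\epsilon=1$, so that $\beta=p$. By (6) and (9), $h^2\psi=v\Psi+O(h)$ up to a constant, and $\det A$ stays bounded above and away from zero. This gives the formula and the concentration.

At almost every point of $\{\nabla_M\Psi=0\}$ the Hessian of $\Psi$ vanishes, so $p=1/\operatorname{vol}M$ there. Under the last hypothesis of the corollary, the maximizers of $\Psi$ therefore form a closed $\mu$-null set. Its small neighbourhoods have small $\mu$-mass, while their $\bar p_0$-mass tends to one. ∎

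### A.6. Proof of Theorem 3

Choose $h_0\le h_1$ so that, for the uniform density and all $\epsilon$, inequality (11) holds and both $A$ and $b_2$ are positive definite. This is possible by Lemmas 3 and 4, and $h_0$ depends only on $M$ and $s$.

**(a)** At $\epsilon=0$ the function $G$ is the same for all $p$, so it satisfies (11). The map $\epsilon\mapsto G$ is continuous into $C_b^2$, and $\nabla G$ always vanishes on $M$. Hence, for any $p$, inequality (11) holds with a smaller constant for all small $\epsilon$. The argument of A.5 then applies with $t=\infty$.

**(b)** Pass to a subsequence along which $\sigma^2/\lambda\to t<\infty$, and put $\epsilon=\nu/(\nu+t)>0$. Where $\det A\ne0$, define
$$
\Phi=\tfrac12\big[(1-\epsilon)\operatorname{tr}A-\log|\det A|\big],\qquad
\mathcal D(p)=\epsilon h^{-2}b_0-\operatorname{div}_M(p\nabla_M\Phi).
$$
The product $\mathcal E(p)=(\det A)^3\mathcal D(p)$ is a polynomial in $b_0$, $p$, $A$ and their derivatives. It therefore extends to all of $M$, and it vanishes where $\det A=0$.

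*Step 1: consistency at $p$ implies $\mathcal E(p)\equiv0$.* By Lemmas 1 and 5, $\eta(\hat f_m-C_n)\to h^2\gamma-G$ uniformly on $Q$. Suppose $A$ has a negative eigenvalue somewhere. Then this limit is positive on an open subset of $Q$ and zero on $M$. A thin tube around $M$ then has mass tending to zero, which contradicts consistency. So $A\succeq0$.

Let $O$ be an open subset of $M$ whose closure lies in $\{\det A>0\}$. Inequality (11) holds in a sufficiently thin fixed tube over $O$. By (14), the restriction of $\hat p$ to that tube, suitably rescaled, converges weakly to $e^u(\det A)^{-1/2}d\mathrm{vol}$ on $O$.

Consistency forces this density to be proportional to $p$ on $O$. Thus $\psi+\Phi$ is constant on $O$, and (9) gives $\mathcal D(p)=0$ there. Hence $\mathcal E(p)\equiv0$.

*Step 2: the set $\mathcal Z=\{p:\mathcal E(p)\equiv0\}$ is nowhere dense.* It is closed by Lemma 3. Suppose it has an interior point. Analyticity along segments then gives $\mathcal Z=\mathcal P(M)$. In particular $\mathcal D$ vanishes near the uniform density $p$. So its derivative $\dot{\mathcal D}$ at $p$ vanishes in every smooth direction $\varphi$ of mean zero.

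We compute this derivative. Here $h$ is fixed, and orders refer to the ordinary pseudodifferential calculus. Differentiating (7) gives
$$
T\dot A=\varphi\,\big(I-(1-\epsilon)A\big)=\epsilon\varphi\,b_2/p .
$$
Since $\epsilon>0$, the map $\varphi\mapsto\dot A$ has order $-q$, with leading part $N_{22}^{-1}(\varphi b_2/p)$. The derivative of $\operatorname{div}_M(p\nabla_M\Phi)$ therefore has order at most one in $\varphi$.

On the other hand, $\dot b_0=N_{02}\dot A$ up to a smoothing operator. Block $(0,2)$ of $\mathcal KN=I$, together with $\kappa_{01}=0$, shows that $N_{02}N_{22}^{-1}$ has the same principal symbol as $-\mathcal K_{00}^{-1}\mathcal K_{02}$. By Lemma 2 this symbol is $B\mapsto(v/r)h^2|\xi|^2\operatorname{tr}B$.

Thus $\varphi\mapsto\dot{\mathcal D}$ has order two and principal symbol
$$
\frac{\epsilon v\operatorname{tr}b_2}{r\,p}\,|\xi|^2>0 .
$$
An elliptic operator on a closed manifold has a finite-dimensional kernel, so it cannot annihilate every $\varphi$ of mean zero. This contradiction completes the proof. ∎

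### A.7. Proof of Theorem 4

By (7), $\lambda A/\eta=(\nu P+tp)^{-1}(pI)$ with $t=\sigma^2/\lambda$. Define
$$
\omega(t)=\big\langle pI,(\nu P+tp)^{-1}(pI)\big\rangle_{L^2(M)} .
$$
This function is positive, continuous and strictly decreasing on $[0,\infty)$.

Fix $C_0\ge1$, and consider $\lambda\in[\lambda_n,C_0\lambda_n]$ and $\sigma\le\lambda^{1/3}$. By Lemmas 1 and 5, uniformly on $M$,
$$
\lambda\Delta\hat f_m=-\frac\lambda\eta\operatorname{tr}A+o_P(1),\qquad\lambda|\nabla\hat f_m|^2=o_P(1).
$$
The functions $\lambda\eta^{-1}\operatorname{tr}A$ form a bounded subset of $C^\infty(M)$, so their validation averages converge uniformly. Hence, uniformly in this range,
$$
\lambda\hat J(\lambda,\sigma)=-\omega(\sigma^2/\lambda)+o_P(1). \tag{15}
$$
In particular, $\hat J(\hat\lambda,\hat\sigma)\le\hat J(\lambda_n,0)=-(\omega(0)+o_P(1))/\lambda_n$.

Lemma 1 gives $\hat J\ge-C/\lambda-o_P(1)$ on the whole parameter box. When $\sigma>\lambda^{1/3}$ it gives $\hat J\ge-C\lambda_n^{-5/6}-o_P(1)$. So, for a large enough $C_0$, the minimizer lies in the range of (15) with probability tending to one. There
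$$
\omega(\hat\sigma^2/\hat\lambda)\ge\frac{\hat\lambda}{\lambda_n}\,\omega(0)-o_P(1),
$$
which forces both limits.

The selected parameters are thus admissible with $t=0$. Theorem 2, and Steps 1 and 2 of A.6 with $\epsilon=1$, give the remaining claims. ∎

### A.8. Proof of Theorem 1

Put $\mathcal L=(1-h^2\Delta)^s$ and $\delta^{2s-2}=c_h\lambda$. The population minimizer $f_\lambda$ is the solution in $\mathcal H$ of
$$
\mathcal Tf:=\delta^{2s-2}\mathcal Lf-\operatorname{div}(\mathbf 1_\Omega\,p\nabla f)+\Delta(\mathbf 1_\Omega\,p)=0 .
$$
Strong convexity gives $\|f_\lambda\|_{\mathcal H}\le C/\lambda$ and $\|\hat f_\infty-f_\lambda\|_{\mathcal H}\le C\Delta_n/\lambda^2=o_P(1)$. By Lemma 1, it suffices to prove the theorem for $f_\lambda$.

Strong convexity also gives
$$
\|f-f_\lambda\|_{\mathcal H}\le C\lambda^{-1}\|\mathcal Tf\|_{L^2}. \tag{16}
$$
We construct an approximate solution by the boundary layer method of [19].

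*Step 1: transmission conditions.* Near $\partial\Omega$ use coordinates $(x,z)$, where $x\in\partial\Omega$ and $z$ is the signed distance, positive outside. Let $[\cdot]$ denote the outer limit minus the inner limit.

For piecewise smooth $f$, the equation $\mathcal Tf=0$ means $\mathcal Lf=0$ outside $\Omega$ and $\delta^{2s-2}\mathcal Lf-\operatorname{div}(p\nabla f)=-\Delta p$ inside, together with
$$
[\partial_z^if]=0\quad(0\le i\le2s-3),\qquad
\delta^{2s-2}(-h^2)^s[\partial_z^{2s-2}f]=p, \tag{17}
$$
$$
\delta^{2s-2}(-h^2)^s[\partial_z^{2s-1}f]+p\,\partial_zf=\varphi_0. \tag{18}
$$
Here $\varphi_0$ is a smooth function on $\partial\Omega$ that does not depend on $\delta$, and $\partial_zf$ in (18) is the inner limit.

*Step 2: expansion in $\delta$.* We look for
$$
f\sim\sum_{j\ge0}\delta^{j+1-s}U_j+\sum_{j\ge0}\delta^jB_j(x,z/\delta)\ \text{ in }\Omega,\qquad
f\sim\sum_{j\ge0}\delta^{j+1-s}V_j\ \text{ outside}.
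$$
Each $B_j(x,y)$ decays exponentially as $y\to-\infty$ and is cut off away from the boundary. Each $V_j$ decays at infinity and solves $\mathcal LV_j=0$, so it is determined by its normal derivatives of orders $0,\dots,s-1$ on $\partial\Omega$.

Let $E$ be the exterior solution with data $(1,0,\dots,0)$. Step 4 shows that $|\Omega|+\int E>0$ for small $h$. Given the terms with index below $j$, we find the next ones in the following order.

1. The layer equation at order $\delta^{j-2}$ is $(-h^2)^s\partial_y^{2s}B_j-p(x)\partial_y^2B_j=F_j$, with $F_j$ known and $F_0=0$. Its decaying modes are $e^{\omega_ky}$, where $\omega_1,\dots,\omega_{s-1}$ are the roots of $(-h^2)^s\omega^{2s-2}=p(x)$ with positive real part. By induction, $F_j$ is a sum of these modes with coefficients polynomial in $y$, so there is a particular solution of the same form. Conditions (17) for $s\le i\le2s-2$, at order $\delta^{j-i}$, prescribe $\partial_y^iB_j(x,0)$ in terms of earlier data. The matrix $(\omega_k^i)$ is invertible by Vandermonde's formula, so $B_j$ is determined.

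2. The interior equation and (18), at order $\delta^{j+1-s}$, form a Neumann problem for $\operatorname{div}(p\nabla U_j)$ with known data. Its solvability is checked below. It determines $U_j$ up to a constant.

3. Conditions (17) for $i\le s-1$ give $\partial_z^iV_j=\partial_z^iU_j+\partial_y^iB_{j+1-s+i}$ on $\partial\Omega$, where terms with negative index are zero. This determines $V_j$.

4. Adding $1$ to $U_j$ adds $E$ to $V_j$. We fix the free constant so that the coefficient of $\delta^{j+1-s}$ in $\int_{\mathbb R^D}f$ vanishes.

For solvability in item 2, use the identity $\int\mathcal Tf=\delta^{2s-2}\int f$. After item 1, the remaining errors in the layer equation and in (17) contribute $O(\delta^j)$ to the left side. Its coefficient of $\delta^{j+1-s}$ is therefore exactly the compatibility defect of the Neumann problem. The same coefficient on the right side is zero, either trivially or by item 4 at index $j-2s+2$.

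Truncate the series at a high order, and remove the remaining errors in (17) and (18) by a small smooth correction inside $\Omega$. Then $\|\mathcal Tf\|_{L^2}$ is smaller than any prescribed power of $\delta$. By (16), the truncated series approximates $f_\lambda$ uniformly up to $O(\delta)$.

*Step 3: the first terms.* We have $(-h^2)^s\partial_y^{2s-2}B_0=pB_0$. So (17) gives
$$
B_0(x,0)=-1,\qquad\partial_y^iB_0(x,0)=0\quad(s\le i\le2s-3).
$$
Apply $\prod_k(\partial_y-\omega_k)$ to $\partial_y^{s-1}B_0$ and evaluate at $y=0$. Only the highest and lowest derivatives remain. Since $\prod_k\omega_k=\sqrt p\,h^{-s}$, we obtain
$$
\partial_y^{s-1}B_0(x,0)=-\sqrt p\,h^{-s}. \tag{19}
$$

Next, test $\mathcal Tf$ against a fixed $g\in C_c^\infty(\mathbb R^D)$. The term $\delta^{2s-2}\int f\mathcal Lg$ is $O(\delta^{s-1})$. Because $B_0(x,0)=-1$, the layer contributes $-\int_{\partial\Omega}p\,\partial_zg+O(\delta)$ to $\int_\Omega p\nabla f\cdot\nabla g$. This cancels the boundary term of $\int_\Omega p\Delta g$, leaving
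$$
\sum_{j\le s-1}\delta^{j+1-s}\int_\Omega p\nabla U_j\cdot\nabla g=\int_\Omega p\nabla\log p\cdot\nabla g+O(\delta).
$$
Hence $U_0,\dots,U_{s-2}$ are constants, and $U_{s-1}-\log p$ is constant.

Let $C_\delta$ be the sum of these constants with their powers of $\delta$. Inside $\Omega$,
$$
f_\lambda-C_\delta=\log p+O\big(\delta+e^{-c\operatorname{dist}(\cdot,\partial\Omega)/\delta}\big). \tag{20}
$$

*Step 4: the exterior.* Let $W$ be the exterior solution with data $(0,\dots,0,\sqrt p\,h^{1-s})$. By (19) and item 4,
$$
h(U_0-V_0)=W+c_*(1-E),\qquad c_*=\frac{\int W}{|\Omega|+\int E}.
$$
We show that this function is positive outside $\overline\Omega$ when $h$ is small.

In the variable $y=z/h$, the operator $\mathcal L$ expands in powers of $h$ with leading term $(1-\partial_y^2)^s$. The half-line Dirichlet problem for this leading term is uniquely solvable among functions of the form $e^{-y}$ times a polynomial. Solving order by order gives, with a fixed cutoff $\chi$ and for any $L$,
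$$
W=\chi(z)e^{-y}\Big(\frac{\sqrt p\,y^{s-1}}{(s-1)!}+h\,y^sP_1\Big)+O(h^L),\qquad
E=\chi(z)e^{-y}P_2+O(h^L).
$$
Here $P_1$ and $P_2$ are polynomials in $y$ whose coefficients are bounded uniformly in $x$ and $h$.

The remainders have zero Dirichlet data. Their bound holds in $C^s$ by coercivity of $\mathcal L$ and elliptic regularity, which lose only fixed powers of $h$. It also holds in $L^1$. Indeed, after a cutoff near the boundary, each remainder is $\mathcal L^{-1}$ applied to a small compactly supported function, and $\mathcal L^{-1}$ is convolution with a probability density.

It follows that $\int E=O(h)$ and $c_*\asymp h$. Fix a large $R$, and then take $h$ small.

- At distance at least $Rh$ from $\Omega$, we have $E\le\frac12$ and $W\ge-c_*/4$. So $W+c_*(1-E)\ge c_*/4$.
- For $0\le y\le R$, we have $W\ge c_Ry^{s-1}$ and $c_*|1-E|\le C_Rhy^s$.

Writing $z=\operatorname{dist}(\cdot,\Omega)$, we conclude that $V_0-U_0\le-cz^{s-1}$ on $Q\setminus\Omega$.

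For $1\le j\le s-2$, item 3 shows that $|V_j-U_j|\le Cz^{s-1-j}$, where $U_j$ is the constant from Step 3. Therefore, on $Q\setminus\Omega$,
$$
f_\lambda-C_\delta\le-c\,(z/\delta)^{s-1}+C\,(1+z/\delta)^{s-2}. \tag{21}
$$

By (20) and (21), the functions $\exp(f_\lambda-C_\delta)$ are uniformly bounded on $Q$ and converge almost everywhere to $p\mathbf 1_\Omega$. Dominated convergence and normalization complete the proof. ∎
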